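\documentclass[letterpaper, 11pt, reqno]{amsart}
\usepackage{fullpage, amsmath, amssymb, amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\ws}{\overset{\ast}{\rightharpoonup}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Extremal Steklov-Neumann eigenvalues without perturbation theory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{35P15, 49R05}
\keywords{Weighted Steklov eigenproblem, extremal densities, homogenization, optimality conditions}

\begin{abstract}
Kao, Osting, Tan, and Viator gave existence, homogenization, and optimality theorems for boundary densities that extremize a weighted Steklov eigenvalue of a planar Lipschitz domain. We treat all three with one comparison inequality, whose proof is a dimension count. No auxiliary operator is introduced and no eigenvalue is differentiated. Existence and homogenization are obtained in full. The optimality condition is obtained as originally stated when there is a spectral gap on the relevant side, and with weights on the squared eigenfunctions in general. A counterexample shows that the weights cannot be omitted.
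\end{abstract}

\maketitle

\section{Introduction}
Throughout, $\Omega\subset\R^2$ is a bounded Lipschitz domain whose boundary $\Gamma$ is connected. A measurable set $S\subset\Gamma$ of positive length determines the Steklov-Neumann eigenproblem
\[
\Delta u=0 \ \text{ in }\Omega,\qquad
\partial_n u=\sigma u \ \text{ on }S,\qquad
\partial_n u=0 \ \text{ on }\Gamma\setminus S,
\]
with eigenvalues $0=\sigma_0(S)<\sigma_1(S)\le\sigma_2(S)\le\cdots$. How small or large can $\sigma_k(S)$ be when $|S|$ is prescribed? In \cite{KOTV}, Kao, Osting, Tan, and Viator approached this question of N.~Nigam by replacing $\one_S$ with a density. The purpose of this note is to simplify the proofs of their general theorems.

\subsection*{The weighted eigenproblem and the relaxed extremal problems}
A \emph{density} is a measurable function $\rho\colon\Gamma\to[0,1]$ with positive integral. Its eigenvalues $0=\lambda_0(\rho)<\lambda_1(\rho)\le\cdots\nearrow\infty$ and its eigenfunctions $u\in H^1(\Omega)$ are defined by
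\begin{equation}\label{e:weak}
\int_\Omega\nabla u\cdot\nabla f\,dx=\lambda\int_\Gamma\rho uf\,ds
\qquad\text{for all } f\in H^1(\Omega).
\end{equation}
Thus $\lambda_k(\one_S)=\sigma_k(S)$. For $k\ge1$ and $\alpha\in(0,1]$, the relaxed problems are to minimize and to maximize $\lambda_k$ over the convex set $\calA_\alpha$ of densities with integral $\alpha|\Gamma|$.

Existence rests on the weak$^*$ continuity of $\lambda_k$, a property that goes back to Cox and McLaughlin \cite{CM} for membranes; see \cite{GKL} for general measures. In \cite{KOTV}, it is derived from the Hersch-Payne-Schiffer bound and the convergence of eigenfunctions. In \cite{KM}, Kao and Mohammadi used resolvents, for densities bounded away from zero. In \cite[Lemma 2.1]{Sun}, Sun gave the shortest argument that we know, written for the disk: the numbers $1/\lambda_k$ are identified with the eigenvalues of a compact operator on mean-zero traces, and these operators are shown to converge in norm.

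Optimality conditions have required a second tool, namely a differential calculus for multiple eigenvalues. In \cite[Lemma 2.2(e)]{KOTV}, the eigenvalue branches are expanded to first order. In \cite[Lemma 4.1]{Sun}, Sun combined that expansion with convex separation and obtained Theorem~\ref{t:opt}(a) below for maximizers on the disk. The separation idea comes from work on extremal metrics by Nadirashvili \cite{Nad} and by El~Soufi and Ilias \cite{EI}. In \cite{FS}, Fraser and Schoen replaced analytic branches by Lipschitz ones. Petrides and Tewodrose \cite{PT} and Vinokurov \cite{Vin} worked with Clarke subdifferentials.

\subsection*{Main results}
The first two statements are Theorems 1.1 and 1.3 of \cite{KOTV}. (We refer to the arXiv text of that paper.)

\begin{thm}[Existence]\label{t:exist}
Let $k\ge1$ and $\alpha\in(0,1]$. Then $\lambda_k$ has a minimizer and a maximizer in $\calA_\alpha$.
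\end{thm}

\begin{thm}[Homogenization]\label{t:hom}
Let $\rho\in L^\infty(\Gamma)$, and let $S_n\subset\Gamma$ be measurable sets with $|A\cap S_n|\to\int_A\rho\,ds$ for all measurable $A\subset\Gamma$. Then $\one_{S_n}\ws\rho$, and $\lambda_k(\one_{S_n})\to\lambda_k(\rho)$ for each $k\ge0$. Moreover, for $\alpha\in(0,1]$,
\[
\inf_{|S|=\alpha|\Gamma|}\sigma_k(S)=\min_{\calA_\alpha}\lambda_k,
\qquad
\sup_{|S|=\alpha|\Gamma|}\sigma_k(S)=\max_{\calA_\alpha}\lambda_k .
\]
\end{thm}

Here the zero weight is allowed, with the convention $\lambda_0(0)=0$ and $\lambda_k(0)=\infty$ for $k\ge1$.

In the third statement, local extremality is understood in the $L^\infty$ norm, so local extremizers for any weaker topology are included. Put $\tau=1$ for minimization and $\tau=-1$ for maximization. We call a function $F$ on $\Gamma$ a \emph{switching function} for $\rho$ if, for some $c>0$ and almost everywhere,
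\begin{equation}\label{e:switch}
\tau(F-c)\ \begin{cases}
\le0&\text{where }\rho=0,\\
=0&\text{where }0<\rho<1,\\
\ge0&\text{where }\rho=1.
\end{cases}
\end{equation}

\begin{thm}[Optimality]\label{t:opt}
Let $k\ge1$ and $\alpha\in(0,1)$, and let $\rho$ be a local minimizer or a local maximizer of $\lambda_k$ in $\calA_\alpha$. Let $E$ be the eigenspace of $\lambda_k(\rho)$, with the inner product of $L^2(\Gamma;\rho)$.
\begin{enumerate}
\item[(a)] There are orthonormal $e_i\in E$ and weights $p_i\ge0$ with $\sum_ip_i=1$ such that $\sum_ip_ie_i^2$ is a switching function for $\rho$.
\item[(b)] Suppose that $\lambda_{k-1}(\rho)<\lambda_k(\rho)$ in the case of a minimizer, or that $\lambda_k(\rho)<\lambda_{k+1}(\rho)$ in the case of a maximizer. Then $\sum_ie_i^2$ is a switching function for every orthonormal basis $\{e_i\}$ of $E$.
\end{enumerate}
\end{thm}

\begin{rem}\label{r:scope}
Theorem 1.4 of \cite{KOTV} asserts the conclusion of (b) without the gap hypothesis. \emph{In that generality it is false}, even for global minimizers and maximizers on smooth domains; see Appendix~\ref{a:counter}. The proof in \cite{KOTV} takes every branch issuing from a minimal eigenvalue to have nonnegative slope, and minimality gives this only when $\lambda_k$ is the lowest branch. Equal weights are also correct under a symmetry assumption. That case and the degenerate case $\alpha=1$ are covered in Remark~\ref{r:extra}.
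\end{rem}

All three theorems come from Lemma~\ref{l:compare}, which traps $\lambda_k(\rho)/\lambda_k(\eta)$ between two boundary integrals. Letting $\eta\ws\rho$ gives continuity, and letting $\eta\to\rho$ along a segment gives the optimality condition. The lemma thus replaces both the operator formulation and the perturbation theory; the second is the larger saving. Its proof is the dimension count familiar from the Courant-Fischer theorem. Testing with a fixed span of eigenfunctions also appears in \cite[Theorem 4.1]{KM} and \cite[Theorem 2.3]{Sun}, where it yields bang-bang minimizers.

\subsection*{Outline}
Section~\ref{s:proof} contains the three proofs. Appendix~\ref{a:counter}, on which they do not depend, contains the counterexample. The results of \cite{KOTV} that are specific to the disk are not revisited.

\section{Proofs of Theorems~\ref{t:exist}, \ref{t:hom}, and \ref{t:opt}}\label{s:proof}
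Fix $k\ge1$. Unmarked integrals are over $\Gamma$ with respect to arclength, and
\[
D(u)=\int_\Omega|\nabla u|^2\,dx,\qquad m_\rho(u)=\int\rho u^2 .
\]
For each density $\rho$, choose $L^2(\Gamma;\rho)$-orthonormal eigenfunctions $u_j$ for $\lambda_j(\rho)$, $j\ge0$, so that $u_0$ is constant. Define the spaces of low and high modes
\[
\calL_\rho=\operatorname{span}\{u_0,\dots,u_k\},\qquad
\calH_\rho=\Big\{u\in H^1(\Omega)\colon\int\rho uu_j=0\text{ for }0\le j<k\Big\}.
\]
Rayleigh's principle states that
\begin{equation}\label{e:ray}
D\le\lambda_k(\rho)\,m_\rho\ \text{ on }\calL_\rho,\qquad
D\ge\lambda_k(\rho)\,m_\rho\ \text{ on }\calH_\rho,
\end{equation}
with equality in either case only for elements of the eigenspace of $\lambda_k(\rho)$. We also use the compactness of the trace map $H^1(\Omega)\to L^2(\Gamma)$, and Poincar\'e's inequality in the form
\begin{equation}\label{e:poin}
\|u\|_{H^1(\Omega)}^2\le C\,D(u)\qquad\text{if }\int\rho u=0 .
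\end{equation}
This follows from the usual form, since the mean $\bar u$ of $u$ over $\Omega$ satisfies $\bar u\int\rho=\int\rho(\bar u-u)$. The constant depends only on $\Omega$ and on a lower bound for $\int\rho$.

\begin{lem}[Comparison]\label{l:compare}
Let $\rho$ be a density and $\lambda=\lambda_k(\rho)$. For every density $\eta$, there are $v\in\calL_\rho$ with $m_\rho(v)=1$ and $w\in\calH_\rho$ with $D(w)=\lambda$ such that
\begin{equation}\label{e:compare}
m_\eta(v)\ \le\ \frac{D(v)}{\lambda_k(\eta)}\ \le\ \frac{\lambda}{\lambda_k(\eta)}\ \le\ m_\eta(w).
\end{equation}
Moreover, $m_\rho(w)\le1$, and $v,w$ are bounded in $H^1(\Omega)$ independently of $\eta$.
\end{lem}

\begin{proof}
The spaces $\calL$ have dimension $k+1$ and the spaces $\calH$ have codimension $k$. Hence there are nonzero functions
\[
v\in\calL_\rho\cap\calH_\eta,\qquad w\in\calL_\eta\cap\calH_\rho .
\]
The $H^1$ norm is controlled by $m_\rho^{1/2}$ on the finite-dimensional space $\calL_\rho$, and by $D^{1/2}$ on $\calH_\rho$ because of \eqref{e:poin}. So $v$ and $w$ can be normalized as stated, and are then bounded. The three inequalities in \eqref{e:compare} are \eqref{e:ray} on $\calH_\eta$, $\calL_\rho$, and $\calL_\eta$. The bound $m_\rho(w)\le1$ is \eqref{e:ray} on $\calH_\rho$.
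\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:exist}]
Let $\rho_n\ws\rho$ be densities. Lemma~\ref{l:compare} gives bounded sequences $v_n,w_n$ in $H^1(\Omega)$ with
\[
\int(\rho_n-\rho)v_n^2\ \le\ \frac{\lambda_k(\rho)}{\lambda_k(\rho_n)}-1\ \le\ \int(\rho_n-\rho)w_n^2 .
\]
Both ends tend to zero, because every subsequence has a further subsequence along which $v_n^2$ and $w_n^2$ converge in $L^1(\Gamma)$. Thus
\begin{equation}\label{e:cont}
\rho_n\ws\rho\quad\Longrightarrow\quad\lambda_k(\rho_n)\to\lambda_k(\rho).
\end{equation}
The set $\calA_\alpha$ is bounded and weak$^*$ closed in $L^\infty(\Gamma)$. A minimizing or maximizing sequence therefore has a subsequence with a weak$^*$ limit in $\calA_\alpha$, and this limit is extremal by \eqref{e:cont}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:hom}]
Simple functions are dense in $L^1(\Gamma)$, so $\rho_n=\one_{S_n}\ws\rho$ and $0\le\rho\le1$. The case $k=0$ is trivial. For $k\ge1$ and $\rho\ne0$, apply \eqref{e:cont}. If $\rho=0$, then for each $\rho_n\neq0$ choose $w_n\in\calL_{\rho_n}$ with $\int w_n=0$ and $D(w_n)=1$; as above, $1/\lambda_k(\rho_n)\le\int\rho_nw_n^2\to0$.

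It remains to approximate any $\rho\in\calA_\alpha$ by indicators in $\calA_\alpha$, which is standard (cf.\ \cite[Lemma 2.1]{Sun}). Cut $\Gamma$ into $n$ arcs $I$ of equal length, and let $S_n$ consist of one subarc of length $\int_I\rho\,ds$ from each $I$. Then $|S_n|=\alpha|\Gamma|$. For continuous $f$,
\[
\Big|\int(\one_{S_n}-\rho)f\Big|\le|\Gamma|\,\max_I\operatorname{osc}_If\to0 .
\]
Hence $\one_{S_n}\ws\rho$, and $\sigma_k(S_n)\to\lambda_k(\rho)$ by \eqref{e:cont}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:opt}]
Write $\lambda=\lambda_k(\rho)$. Let $V=E\cap\calL_\rho$ for a minimizer and $V=E\cap\calH_\rho$ for a maximizer.

\smallskip
\noindent\emph{Step 1: for each $\eta\in\calA_\alpha$, some unit vector $u\in V$ satisfies $\tau\int(\eta-\rho)u^2\le0$.}
Apply Lemma~\ref{l:compare} to $\rho$ and $\rho+t(\eta-\rho)\in\calA_\alpha$ for small $t>0$, obtaining $v_t$ and $w_t$. Along a sequence $t\to0$ they converge, weakly in $H^1(\Omega)$ and strongly in $L^2(\Gamma)$, to some $v\in\calL_\rho$ and $w\in\calH_\rho$. For a minimizer, \eqref{e:compare} gives
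\[
1+t\int(\eta-\rho)v_t^2\ \le\ \frac{D(v_t)}{\lambda}\ \le\ 1 .
\]
Since $\calL_\rho$ is finite-dimensional, it follows that $\int(\eta-\rho)v^2\le0$, $D(v)=\lambda$, and $m_\rho(v)=1$. For a maximizer, \eqref{e:compare} gives
\[
1-t\int(\eta-\rho)w_t^2\ \le\ m_\rho(w_t)\ \le\ 1 .
\]
It follows that $\int(\eta-\rho)w^2\ge0$ and $m_\rho(w)=1$, while $D(w)\le\lambda$ by weak lower semicontinuity. By the equality case of \eqref{e:ray}, we may take $u=v$ or $u=w$, respectively.

\smallskip
\noindent\emph{Step 2: there is a function $F$ of the required form with}
\begin{equation}\label{e:lin}
\tau\int(\eta-\rho)F\le0\qquad\text{for all }\eta\in\calA_\alpha .
\end{equation}
In case (b), $V=\R u_k$, and any unit vector of $E$ may be chosen as $u_k$. So Step 1 gives \eqref{e:lin} for each $e_i^2$, and we add these inequalities.

In case (a), fix an orthonormal basis $\{e_i\}$ of $V$. The matrices $B(\eta)=\big(\tau\int(\eta-\rho)e_ie_j\big)_{ij}$, $\eta\in\calA_\alpha$, form a convex set, and by Step 1 none of them is positive definite. By separation, there is a symmetric $P\ne0$ with $\tr(PB(\eta))\le\tr(PX)$ for all $\eta$ and all positive definite $X$. Taking $\eta=\rho$ shows that $P$ is positive semidefinite, and letting $X\to0$ gives $\tr(PB(\eta))\le0$. Scale $P$ to have trace one, and change the orthonormal basis so that $P=\operatorname{diag}(p_i)$. Then $F=\sum_ip_ie_i^2$ satisfies \eqref{e:lin}.

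\smallskip
\noindent\emph{Step 3: the threshold.}
This is the bathtub principle \cite[Theorem 1.14]{LL}. Choose $c\in\R$ with
\[
|\{\tau(F-c)>0\}|\le\alpha|\Gamma|\le|\{\tau(F-c)\ge0\}|,
\]
and choose $\eta\in\calA_\alpha$ equal to $1$ on the first set and to $0$ off the second. The function $\tau(\eta-\rho)(F-c)$ is nonnegative, and its integral is nonpositive by \eqref{e:lin}. So $\rho=\eta$ almost everywhere on $\{F\ne c\}$, which is \eqref{e:switch}.

\smallskip
\noindent\emph{Step 4: $c>0$.}
For a maximizer, $0<\int\rho F\le c\int\rho$. For a minimizer, $F\le c$ on the set $\{\rho<1\}$ of positive length, so it suffices to show that a nonzero $u\in E$ cannot vanish on a set $N\subset\Gamma$ of positive length. We argue as Sun does for the disk \cite[Lemma 2.2]{Sun}, using two classical facts.
\begin{itemize}
\item If $u\in H^1(\Omega)$ is harmonic and $\partial_nu\in L^2(\Gamma)$, then $u|_\Gamma\in H^1(\Gamma)$ with $\|\partial_su\|_{L^2(\Gamma)}\le C\|\partial_nu\|_{L^2(\Gamma)}$, and $\nabla u$ has almost everywhere a nontangential limit with components $\partial_su$ and $\partial_nu$ \cite{JK,Ver}.
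\item A holomorphic function in a rectifiable Jordan domain that has nontangential limit zero on a set of positive length vanishes identically (Luzin-Privalov; see \cite[Chapter X]{Gol}).
\end{itemize}
Almost everywhere on $N$ we would have $\partial_su=0$ and $\partial_nu=\lambda\rho u=0$. Hence $u_x-iu_y\equiv0$, contradicting $D(u)=\lambda m_\rho(u)>0$.
\end{proof}

\begin{rem}\label{r:extra}
Suppose that a compact group of isometries of $\Omega$ preserves $\rho$ and acts irreducibly on $E$. Averaging $F$ over the group preserves \eqref{e:lin}. It replaces $P$, extended by zero to $E$, with a symmetric matrix of trace one that commutes with the action and is therefore scalar. So the conclusion of (b) holds in this case too.

For $\alpha=1$ the only admissible density is $\rho=1$. Traces of eigenfunctions are continuous, so $F=\sum_ie_i^2$ satisfies \eqref{e:switch} trivially, with $c=\max F$ if $\tau=-1$ and with $c=\min F$ if $\tau=1$. In the latter case $c=0$ must be allowed, because the eigenfunction of a simple eigenvalue has a zero on $\Gamma$.
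\end{rem}

\appendix
\section{A counterexample to the optimality condition with equal weights}\label{a:counter}
For a density $\rho$, let $F_\rho$ be the sum of the squares of an $L^2(\Gamma;\rho)$-orthonormal basis of the eigenspace of $\lambda_k(\rho)$. It does not depend on the basis.

\begin{prop}\label{p:counter}
Consider either the minimization of $\lambda_2$ or the maximization of $\lambda_1$. There is a smooth simply connected domain such that, for all $\alpha<1$ sufficiently close to $1$, no $\rho\in\calA_\alpha$ has $F_\rho$ as a switching function. In particular, the extremal densities given by Theorem~\ref{t:exist} do not.
\end{prop}

\begin{proof}
\emph{Step 1: a domain with a double eigenvalue.}
Let $\Lambda e^{in\theta}=|n|e^{in\theta}$ be the Dirichlet-to-Neumann map of the unit disk. Let $Y$ be the real space of $L^2$ functions $\sum_{n\text{ odd}}c_ne^{in\theta}$ with all $c_n$ real, and let $X\subset Y$ be the space of $H^1$ functions with $c_{\pm1}=0$. Put $h=8\cos4\theta+24\cos6\theta$. For small $t$, we solve
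\[
\Lambda U-gU=0,\qquad U=e^{i\theta}+\xi,\qquad g=1+th+a+b\cos2\theta
\]
for $(\xi,a,b)\in X\times\R^2$. The linearization at the zero solution for $t=0$ is
\[
(\xi,a,b)\mapsto(\Lambda-1)\xi-ae^{i\theta}-\tfrac b2\big(e^{-i\theta}+e^{3i\theta}\big),
\]
an isomorphism onto $Y$. Since $he^{i\theta}=4e^{5i\theta}+4e^{-3i\theta}+12e^{7i\theta}+12e^{-5i\theta}$, the implicit function theorem gives a solution with $a,b=O(t^2)$ and
\[
\xi=t\big(e^{5i\theta}+2e^{-3i\theta}+2e^{7i\theta}+3e^{-5i\theta}\big)+O(t^2)
\]
in $H^1$, hence uniformly.

Let $\psi$ be holomorphic in the disk, with $\re\psi=\log g$ on the circle and $\psi(0)$ real, and let $\Phi'=e^\psi$. For small $t$ we have $\re\Phi'>0$ on the closed disk, so $\Phi$ maps the disk conformally onto a smooth domain $\Omega$, with $ds=g\,d\theta$. The Steklov problem on $\Omega$ becomes $\Lambda u=\lambda gu$. As $t\to0$, its eigenvalues tend to $0,1,1,2,\dots$. Since $\re U$ and $\im U$ are eigenfunctions with eigenvalue $1$, we have $\lambda_1(1)=\lambda_2(1)=1<\lambda_3(1)$. Call this eigenspace $E_0$.

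The functions $g$ and $\re U$ are even and $\im U$ is odd, so $\re U$ and $\im U$ are orthogonal in $L^2(g\,d\theta)$. By the expansions above, both have squared norm $\pi+O(t^2)$. Their normalizations $\phi_1,\phi_2$ therefore satisfy
\[
G:=\phi_1^2+\phi_2^2=\frac1\pi+\frac{2t}\pi(3\cos4\theta+5\cos6\theta)+O(t^2).
\]
The function $3\cos4\theta+5\cos6\theta$ is maximal only at $0$ and $\pi$. Also, every orthonormal basis of $E_0$ is uniformly $O(t)$-close to $\pi^{-1/2}(\cos(\theta-\theta_0),\pm\sin(\theta-\theta_0))$ for some $\theta_0$. We can thus fix a small $t$ with $\tau t<0$ such that
\begin{enumerate}
\item[(i)] $\phi_1^2>\phi_2^2$ at every minimum point of $\tau G$;
\item[(ii)] for every orthonormal basis $v,w$ of $E_0$, we have $v^2>w^2$ at every maximum point of $v^2$;
\item[(iii)] $G>0$ on $\Gamma$.
\end{enumerate}

\smallskip
\noindent\emph{Step 2: the limit $\alpha\to1$.}
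Suppose that $\alpha_n<1$, that $\alpha_n\to1$, and that $F_{\rho_n}$ is a switching function for $\rho_n\in\calA_{\alpha_n}$ with threshold $c_n$. We pass to subsequences freely. With $\delta_n=\int(1-\rho_n)$, the probability measures $\nu_n=\delta_n^{-1}(1-\rho_n)\,ds$ converge weakly to a probability measure $\nu$. By \eqref{e:cont}, $\lambda_j(\rho_n)\to\lambda_j(1)$ for each $j$.

Let $v_n,w_n$ be $L^2(\Gamma;\rho_n)$-orthonormal eigenfunctions for $\lambda_1(\rho_n),\lambda_2(\rho_n)$. They are bounded in $H^1(\Omega)$ by \eqref{e:poin}. Their normal derivatives are then bounded in $L^2(\Gamma)$, so their traces are bounded in $H^1(\Gamma)$. Hence they converge, weakly in $H^1(\Omega)$ and uniformly on $\Gamma$, to an orthonormal basis $v,w$ of $E_0$. For $f\in E_0$, the equations \eqref{e:weak} for $v_n$ and for $f$ give
\[
\int v_nf\,d\nu_n=\frac{1-\lambda_1(\rho_n)^{-1}}{\delta_n}\int v_nf\,ds .
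\]
Taking $f=v$ shows that the fraction tends to $\int v^2\,d\nu$, and then $f=w$ gives $\int vw\,d\nu=0$. The same identity holds for $w_n$ and $\lambda_2(\rho_n)$. Therefore
\begin{equation}\label{e:order}
\int v^2\,d\nu\le\int w^2\,d\nu,
\end{equation}
with equality if $\lambda_1(\rho_n)=\lambda_2(\rho_n)$ for all $n$.

We may assume that $\lambda_k(\rho_n)$ is always double or always simple, so that $F_{\rho_n}$ converges uniformly to some $F\in\{G,v^2,w^2\}$. By \eqref{e:switch}, $\tau F_{\rho_n}\ge\tau c_n$ outside a set of length at most $\delta_n$, and so $\limsup\tau c_n\le\min\tau F$. Also $\tau F_{\rho_n}\le\tau c_n$ holds $\nu_n$-almost everywhere, and so $\int\tau F\,d\nu\le\min\tau F$. Thus $\nu$ is carried by the minimum points of $\tau F$. There are three cases.

\smallskip
\noindent\emph{Case A: the eigenvalue is double.} Then $F=G$. Equality in \eqref{e:order} and $\int vw\,d\nu=0$ show that $\int f^2\,d\nu$ is the same for all unit vectors $f\in E_0$. This contradicts (i).

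\smallskip
\noindent\emph{Case B: $\lambda_1$ is simple and $\tau=-1$.} Then $F=v^2$, and (ii) contradicts \eqref{e:order}.

\smallskip
\noindent\emph{Case C: $\lambda_2$ is simple and $\tau=1$.} Then $F=w^2$, whose minimum is $0$ because $\int w\,ds=0$. So $\int w^2\,d\nu=0$, and \eqref{e:order} gives $\int G\,d\nu=0$. This contradicts (iii).
\end{proof}

\end{document}
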